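# Which Pfaffians Have a Jastrow Form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two standard models of antisymmetric functions: the Pfaffian of a pairing kernel $K$, and a sum of Slater determinants multiplied by a pairwise Jastrow factor. The function used by Zweig and Bruna to separate the Jastrow and Slater ansätze belongs to both, by an identity of Sundquist. We prove that, for exact representation, this identity accounts for all of the efficient overlap between the two models. For a meromorphic kernel of infinite rank, in any dimension, the Pfaffian of $N\ge4$ particles is a pairwise Jastrow factor times one determinant if and only if
$$K(x,y)=\frac{f(x)g(y)-g(x)f(y)}{u(x)+u(y)}.$$
Finite-rank perturbations of these kernels need polynomially many determinants. Every other kernel needs at least $(3/2)^{\lfloor N/6\rfloor}$, even when the Jastrow factor and the orbitals are arbitrary measurable functions.

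## 1 Introduction

Neural wavefunctions for fermions combine trainable functions with an algebraic operation that enforces antisymmetry. Larger networks improve the trainable functions, but they cannot remove constraints imposed by that operation. Comparing architectures therefore starts with comparing their algebraic structure.

The simplest structure is a Slater determinant $\det[f_a(x_b)]$. There are two classical ways to introduce a function of two particles. One can multiply by a Jastrow factor $\prod_{i<j}J(x_i,x_j)$ with $J$ symmetric [7]. Alternatively, one can replace the determinant by $\operatorname{Pf}[K(x_i,x_j)]$ with $K$ skew-symmetric [1]. The first is typically used to model repulsion, and the second to model pairing.

Zweig and Bruna [14] exhibited a function in Jastrow form that requires exponentially many plain determinants. Their construction rests on the coincidence
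$$\operatorname{Pf}\left[\frac{x_i-x_j}{1-r^4x_i^2x_j^2}\right]=\prod_{i<j}\frac1{1-r^4x_i^2x_j^2}\cdot\det[\phi_a(x_b)],\tag{1}$$
which holds for suitable polynomials $\phi_a$. The left side gives their lower bound, and the right side gives their network.

Identity (1) also says that a Jastrow factor can reproduce pairing exactly. We ask for which kernels this happens, and how many additional determinants are needed when it does not.

**Main Contribution:** We classify all meromorphic kernels of infinite rank.

- One determinant suffices exactly when $K$ is a skew kernel of rank two divided by a symmetric kernel of rank two.
- Polynomially many determinants suffice exactly when $K$ is a finite-rank perturbation of such a kernel.
- All remaining kernels require exponentially many, with a lower bound independent of the kernel and the dimension. No growth rate between polynomial and exponential occurs.

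## 2 Related Work

### 2.1 Pairing and Jastrow Wavefunctions

Pfaffians appear in quantum Monte Carlo [1], in neural wavefunctions [4], and in the Moore–Read state [9]. The restriction to pairwise Jastrow factors is essential to our question. With an unrestricted symmetric prefactor, one fixed determinant is already variationally complete in up to three dimensions [3]. The network of [14] uses a pairwise factor.

### 2.2 Pfaffian Identities

Schur's evaluation of $\operatorname{Pf}[(x_i-x_j)/(x_i+x_j)]$ was extended by Sundquist [12], and further by Ishikawa, Okada, Tagawa and Zeng [6]. These results supply the "if" direction of Theorem 3.2(a). We know of no earlier converse.

### 2.3 Lower Bounds on Determinant Counts

Our basic estimate uses the partial derivative method [10], a version of the flattening argument in [14]. With related flattenings, Reardon-Smith [11] proves that $k$ copies of $e_1\wedge e_2+e_3\wedge e_4$ need $(3/2)^k$ determinants. Lemma 5.3(iii) obtains the same factor without a tensor product structure. Exponential bounds on Gaussian rank are proved in [8, 11, 13].

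Those bounds concern a given state. Here we must handle the quotient of a state by every possible Jastrow factor, and (1) shows that such a division can remove an exponential rank entirely. As in the work of Huang, Landsberg and Lu on backflow [5], our statements concern exact representation.

## 3 Preliminaries and Main Theorem

### 3.1 Antisymmetric Ansätze

Let $\Omega$ be a connected real-analytic manifold, such as the circle or $\mathbb R^d$. A *meromorphic* function is a quotient of complex-valued real-analytic functions. A nonzero meromorphic function is nonzero almost everywhere.

For a skew kernel $K$ on $\Omega\times\Omega$ and even $N$, write $\operatorname{Pf}_NK=\operatorname{Pf}[K(x_i,x_j)]_{i,j\le N}$. Let $L_N(K)$ be the least $L$ such that
$$\operatorname{Pf}_NK=\prod_{i<j}J(x_i,x_j)\sum_{l=1}^L\det[f^l_a(x_b)]_{a,b\le N}\quad\text{almost everywhere}.\tag{2}$$
The symmetric kernel $J$ and the orbitals $f^l_a$ are arbitrary measurable complex functions, and may depend on $N$. If there is no such representation, $L_N(K)=\infty$.

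### 3.2 Kernels

The *rank* of a kernel is the least number of products $a\otimes b$ that sum to it. Its *rows* are the functions $K_x=K(x,\cdot)$. We write $\wedge$ for the exterior product, normalized by $f_1\wedge\dots\wedge f_m=\det[f_a(x_b)]$. Given a function $u$, we always write $U(x,y)=u(x)+u(y)$.

If $K$ has finite rank, then $\operatorname{Pf}_NK=0$ for large $N$. We therefore assume infinite rank.

**Definition 3.1.** A skew kernel $K$ of infinite rank is

- *Sundquist* if $K=(f\wedge g)/U$ for some $f,g,u$;
- *nearly Sundquist* if it is a Sundquist kernel plus a kernel of finite rank;
- a *quotient kernel* if it is a quotient of two kernels of finite rank.

All functions here are meromorphic.

Every symmetric kernel of rank two has the form $\alpha\otimes\beta+\beta\otimes\alpha=(\beta\otimes\beta)U$, with $u=\alpha/\beta$. Thus any symmetric denominator of rank two may replace $U$ in the definition. In particular, the kernel in (1) is Sundquist.

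### 3.3 Theorem Statement

**Theorem 3.2.** *Let $K$ be a skew meromorphic kernel of infinite rank, and let $N\ge4$ be even.*

*(a) $L_N(K)=1$ if and only if $K$ is Sundquist.*

*(b) If $K$ is a Sundquist kernel plus a kernel of rank $2k$, then $L_N(K)\le(1+N^2)^k$.*

*(c) If $K$ is not nearly Sundquist, then $L_N(K)\ge(3/2)^{\lfloor N/6\rfloor}$.*

*(d) $L_N(K)$ is finite if and only if $K$ is a quotient kernel.*

So a single determinant for four particles gives a single determinant for every even $N$. Likewise, beating the bound in (c) at one value of $N$ gives a polynomial bound at all values.

### 3.4 Pfaffians

**Lemma 3.3** (Sundquist [12]; see also [6]). *Let $\Delta_N$ be the determinant with $i$th row $(f_i,g_i,u_i^2f_i,u_i^2g_i,\dots,u_i^{N-2}f_i,u_i^{N-2}g_i)$. Then*
$$\prod_{i<j}(u_i+u_j)\cdot\operatorname{Pf}\left[\frac{f_ig_j-g_if_j}{u_i+u_j}\right]=\Delta_N.$$

*Proof.* Both sides are antisymmetric in the indices and are polynomials of degree at most $N-2$ in $u_1$. At $u_1=-u_2$, each becomes $(f_1g_2-g_1f_2)\prod_{l>2}(u_l^2-u_2^2)$ times the same expression on the indices $3,\dots,N$. For the determinant, this follows by subtracting $u_2^2$ times column $j-2$ from column $j$, working from the right. By induction and antisymmetry, the two sides agree at $N-1$ values of $u_1$. ∎

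Write $\operatorname{Pf}(T)$ for the Pfaffian of $K$ on a tuple $T$. Abbreviate $\operatorname{Pf}_mK$ to $\operatorname{Pf}_m$, with $\operatorname{Pf}_0=1$ and $\operatorname{Pf}_m=0$ for $m<0$. Expansion in the first rows gives
$$\operatorname{Pf}_m(x,y,\cdot)=K(x,y)\operatorname{Pf}_{m-2}-K_x\wedge K_y\wedge\operatorname{Pf}_{m-4},\tag{3}$$
$$\begin{aligned}\operatorname{Pf}_m(x,y,z,\cdot)={}&\big(K(x,y)K_z-K(x,z)K_y+K(y,z)K_x\big)\wedge\operatorname{Pf}_{m-4}\\&-K_x\wedge K_y\wedge K_z\wedge\operatorname{Pf}_{m-6}.\end{aligned}\tag{4}$$

If $\operatorname{Pf}(Y)\ne0$, the Schur complement $K^Y(x,y)=\operatorname{Pf}(Y,x,y)/\operatorname{Pf}(Y)$ satisfies
$$\operatorname{Pf}(Y,x_1,\dots,x_m)=\operatorname{Pf}(Y)\operatorname{Pf}_mK^Y,\qquad K^Y-K=\sum_{y,y'\in Y}c_{yy'}K_y\otimes K_{y'},\tag{5}$$
where the matrix $(c_{yy'})$ is invertible.

**Lemma 3.4.** *Let $K$ have infinite rank, let $h_1,\dots,h_s$ be linearly independent functions, and let $M$ be a skew $s\times s$ matrix. For even $m\ge2s$, the Pfaffian of the $m\times m$ matrix*
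$$\begin{pmatrix}M&[h_i(x_j)]\\-[h_i(x_j)]^T&[K(x_j,x_l)]\end{pmatrix}$$
*is not identically zero.*

*Proof.* Form this matrix on so many points that the $h_i$ are independent there and the rank is at least $m$. It is the Gram matrix of vectors spanning a symplectic space, and the first $s$ vectors are independent.

If their span has a nonzero radical, add a vector not orthogonal to that radical. This lowers the dimension of the radical by one. After at most $s$ additions the span is nondegenerate. Adding any vector outside the span and repeating the argument enlarges a nondegenerate span by two dimensions, so we can reach dimension $m$. ∎

## 4 Proof Sketch

We must bound the number of determinants in $F=\operatorname{Pf}_NK/\prod J$ without knowing $J$. Freezing all but two particles shows that $K$ and $J$ are rational functions of finitely many one-particle features. We may therefore work on a complex variety. There, infinite rank means that $K$ has poles that move with the particles, even if none is visible on $\Omega$.

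Suppose that a single determinant vanishes whenever two particles sit at $a,c$, and whenever they sit at $b,c$. If it can be nonzero with a particle at $c$, then it also vanishes with particles at $a,b$, since all three columns are parallel. We call a failure of this rule a *fork*, and we allow derivatives as well as point evaluations.

A fork gains a factor $3/2$ in the flattening bound. It uses at most six particles and changes $K$ only by finite rank. The bound is therefore exponential unless some finite-rank perturbation of $K$ has no fork.

It remains to classify the functions without forks. Their poles must be simple, and they fall into two cases. In the first, $1/J$ has rank two, and one further fork limits the rank of the residue. In the second, the poles define an involution on an algebraic curve, and the Jacobian of that curve produces the function $u$.

## 5 Proof

### 5.1 Upper Bounds

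Lemma 3.3 gives the "if" direction of (a), with $J=1/U$.

For (b), write $K=K_*+\sum_{t=1}^ka_t\wedge b_t$ with $K_*=(f\wedge g)/U$. Then
$$\operatorname{Pf}_NK=\sum_{I\subseteq\{1,\dots,k\}}\ \bigwedge_{t\in I}(a_t\wedge b_t)\wedge\operatorname{Pf}_{N-2|I|}K_*.$$
Put $u_i=u(x_i)$ and multiply by $\prod_{i<j}(u_i+u_j)$. By Lemma 3.3, a term with $s=2|I|\le N$ becomes the antisymmetrization of a function
$$h_1(x_1)\cdots h_s(x_s)\,Q\,\Delta_{N-s}(x_{s+1},\dots,x_N),\qquad Q=\prod_{i\le s,\ i<j}(u_i+u_j).$$

The polynomial $Q$ has degree $N-1$ in each of $u_1,\dots,u_s$. Lagrange interpolation in these variables writes it as a sum of $N^s$ terms $\ell_1(u_1)\cdots\ell_s(u_s)\prod_{j>s}q(u_j)$. Each term contributes one determinant. Summing over $I$ gives $(1+N^2)^k$.

For the "if" direction of (d), let $K=B/W$ with $B,W$ of finite rank. Multiplying both by $W(y,x)$ makes $W$ symmetric. Then $\prod_{i<j}W(x_i,x_j)\operatorname{Pf}_NK$ is a finite sum of product functions. Being antisymmetric, it is a finite sum of determinants.

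### 5.2 From Measurable Functions to Varieties

Let $X$ be an irreducible complex variety, which we freely replace by dense open subsets. Definition 3.1 and Section 3.4 apply equally to rational kernels on $X$. We use two standard facts.

First, call a prime divisor of $X\times X$ *horizontal* if it dominates both factors. All other zeros and poles of a rational kernel disappear on shrinking $X$. Hence a rational kernel has finite rank exactly when it has no horizontal pole.

Second, a rational function that is constant on the general fibres of a dominant map is a pullback. So if the rows of a skew kernel at a dense set of points lie in a subfield $\mathcal F\subseteq\mathbb C(X)$, the kernel lies in the fraction field of $\mathcal F\otimes\mathcal F$. We then say it is *defined over* $\mathcal F$.

Suppose that $u$ is nonconstant and $B=UK$ has finite rank. Let $(b_i)$ be a basis of $\mathbb C(X)$ over $\mathbb C(u)$. Modulo the ideal generated by $U$ in $\mathbb C(X)\otimes\mathbb C(X)$, there is a unique finite expansion
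$$B\equiv\sum_{i,j}M_{ij}(u(x))\,b_i(x)b_j(y).\tag{6}$$
We call the rank of $M$ over $\mathbb C(u)$ the *residue rank*. It does not depend on the basis.

**Lemma 5.1.** *Let $K$ be a skew rational kernel of infinite rank.*

*(i) If $UK$ has finite rank and residue rank at most two, then $K$ is nearly Sundquist.*

*(ii) If $K$ is defined over a subfield $\mathcal F$ and is Sundquist or nearly Sundquist over $\mathbb C(X)$, then it has the same property over $\mathcal F$.*

*Proof.* (i) Skew-symmetry gives $M_{ji}(u)=-M_{ij}(-u)$. Thus $M/u$ is Hermitian for the involution $u\mapsto-u$, and a change of basis makes it diagonal.

Every nonzero even rational function has the form $\nu(u)\nu(-u)$, since this holds for constants and for $c^2-u^2$. After rescaling the basis we therefore have
$$B\equiv u(x)\,(h_1\otimes h_1-h_2\otimes h_2),$$
where $h_2$ may be zero. This is congruent to $f\wedge g$ for $f=u(h_1+h_2)/2$ and $g=h_1-h_2$. Dividing by $U$ proves (i).

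(ii) Write $\mathcal F=\mathbb C(X_1)$. The kernel has a horizontal pole on $X_1\times X_1$, and $U$ vanishes on the preimage of that pole. Fixing the second variable shows that $u$ is constant on general fibres of $X\to X_1$. So $u\in\mathcal F$, and $B\in\mathcal F\otimes\mathcal F$.

The rank and residue rank of $B$ are the same over both fields. In the Sundquist case the rank is two. In the nearly Sundquist case the residue rank is at most two, and (i) applies. ∎

**Lemma 5.2.** *Suppose that $K$ is as in Theorem 3.2 and satisfies (2). Then $K$ is a quotient kernel. Moreover, on some irreducible variety there is a skew rational kernel $\tilde K$ of infinite rank that satisfies (2) with the same $L$ and with rational $J$ and orbitals. If $\tilde K$ is Sundquist or nearly Sundquist, so is $K$.*

*Proof.* For almost every $Y\in\Omega^{N-2}$, equation (2) gives $K^Y=JB^Y$ with $B^Y$ measurable and of finite rank. Choose two such tuples $Y,Y'$ whose $2N-4$ rows of $K$ are independent. By (5), $K^Y-K^{Y'}$ is a nonzero meromorphic kernel of finite rank. Hence, almost everywhere,
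$$J=\frac{K^Y-K^{Y'}}{B^Y-B^{Y'}},\qquad K=JB^Y-(K^Y-K).$$

Collect the orbitals, and the factors of all the finite-rank kernels in these formulas, into a measurable map $\Phi:\Omega\to\mathbb C^n$. Choose an irreducible subvariety $X$ of least dimension such that $A=\Phi^{-1}(X)$ has positive measure.

Proper subvarieties of $X$ have null preimage. By Fubini's theorem, a nonzero regular function on $X^j$ therefore pulls back to a function that is nonzero almost everywhere on $A^j$. So the displayed formulas define rational kernels on $X$, and (2) holds on $X^N$. The resulting $\tilde K$ has infinite rank, because $K$ has nonzero meromorphic minors of every size.

For almost every $y\in A$, the row $\tilde K_{\Phi(y)}$ pulls back to $K_y|_A$. Let $\mathcal F$ be the field generated by these rows. A polynomial relation among them holds on $X$ exactly when it holds almost everywhere on $A$, and hence exactly when it holds on $\Omega$. Thus $\mathcal F$ embeds in the meromorphic functions on $\Omega$.

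The kernel $\tilde K$ is defined over $\mathcal F$, and the embedding carries it to $K$. So $K$ is a quotient kernel. The last assertion follows from Lemma 5.1(ii). ∎

This completes (d). From now on we work on $X$ and drop the tilde. Put $W=1/J$ and
$$F_m(K)=\prod_{i<j\le m}W(x_i,x_j)\cdot\operatorname{Pf}_mK.$$

### 5.3 Flattenings and Forks

Let $V$ be a finite-dimensional space of functions and let $G\in\Lambda^mV$. For $a\in V^*$, write $aG$ for the result of applying $a$ to the first variable. These operations anticommute. Define
$$R(G)=2^{-m}\dim\{\alpha G:\alpha\in\Lambda V^*\}.$$
Multiplying $G$ by a nonzero one-body factor $w^{\otimes m}$ leaves $R$ unchanged.

**Lemma 5.3.**

*(i) If $G$ is a sum of $L$ determinants, then $R(G)\le L$.*

*(ii) $R(aG)\le R(G)$. In particular, $R(G)\ge1$ for $G\ne0$.*

*(iii) If $acG=bcG=0$, then $R(G)\ge R(cG)+\frac12R(abG)$.*

*Proof.* Let $\mathcal M=\{\alpha G\}$. For one determinant this space has dimension $2^m$, which gives (i). The operator $a$ has square zero, so $\dim\mathcal M\ge2\dim a\mathcal M$. This gives (ii), since a nonzero $G$ can be contracted to a nonzero constant.

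For (iii), regard $c$ as an operator on $\mathcal M$, so that
$$\dim\mathcal M=2\dim c\mathcal M+\dim(\ker c/c\mathcal M).$$
The map $z\mapsto(az,bz)$ vanishes on $c\mathcal M$. The space $\ker c$ contains $a\mathcal M+b\mathcal M$, whose image under this map is $ab\mathcal M\oplus ab\mathcal M$. Hence $\dim(\ker c/c\mathcal M)\ge2\dim ab\mathcal M$. Divide by $2^m$. ∎

Now suppose that $F=F_m(K)$ is a finite sum of determinants. Shrink $X$ so that it is smooth and affine and the orbitals are regular. Arrange also that, for every $x\in X$, both $K$ and $W$ are regular and nonzero at $(x,y)$ for general $y$.

A *slice of depth $s$* is a nonzero function of the form
$$\text{const}\cdot\lim_{\epsilon\to0}\epsilon^{-v}F(t_1(\epsilon),\dots,t_s(\epsilon),\cdot),$$
where the $t_i$ are holomorphic arcs in $X$.

A *fork* consists of a function $G$, equal either to $F$ or to $F(z,\cdot)$ for some $z$, and functionals $a,b,c$ such that
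$$acG=bcG=0,\qquad cG\text{ and }abG\text{ are slices of }F.$$
Both slices have depth at most three. By Lemma 5.3, a fork gives
$$R(F)\ge\tfrac32\min\{R(cG),R(abG)\}.\tag{7}$$
The next lemma lets us repeat this estimate.

**Lemma 5.4.** *Let $m\ge6$, and let $S$ be a slice of depth $1\le s\le3$. There are a skew rational kernel $K'$ with $K'-K$ of finite rank, and an even $m'$ with $m-6\le m'<m$, such that $F_{m'}(K')$ is a finite sum of determinants and $R(S)\ge R(F_{m'}(K'))$.*

*Proof.* Let $T$ be the tuple of arcs. A perturbation of high order does not change $S$. We may thus assume that $K$ and $W$ are finite and nonzero on pairs from $T$ for small $\epsilon\ne0$. Then $S$ is the leading Laurent coefficient of $\operatorname{Pf}(T,\cdot)$, multiplied by $\prod W$ over the free variables and by a one-body factor.

Group the matchings by the number $j$ of free points matched to $T$. For $n\equiv s\pmod2$ this gives
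$$\operatorname{Pf}(T,x_1,\dots,x_n)=\sum_{j\le s,\ j\equiv s\ (2)}\alpha_j(\epsilon)\wedge\operatorname{Pf}_{n-j},$$
where $\alpha_j$ is an antisymmetric function of $j$ variables that does not depend on $n$. Let $v_0$ be the least order in $\epsilon$ of any $\alpha_j$, and let $j_0$ be the least index attaining it. All the displayed Pfaffians have order at least $v_0$. For a general tuple $Y$ of $j_0$ points, $\operatorname{Pf}(T,Y)$ has order exactly $v_0$.

It follows that $K^{(T,Y)}$ has a limit $K'$. By (5), $K'-K$ has rank at most $s+j_0$. With $m'=m-s-j_0$, equation (5) also shows that $\epsilon^{-v_0}\operatorname{Pf}(T,Y,\cdot)$ tends to a nonzero multiple of $\operatorname{Pf}_{m'}K'$. This Pfaffian is nonzero because $K'$ has infinite rank.

So $S(Y,\cdot)$ equals $F_{m'}(K')$ up to a nonzero constant and a one-body factor. Apply Lemma 5.3(ii). ∎

### 5.4 Functions Without Forks

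Throughout this subsection, $m\ge4$ and $F=F_m(K)$ is a finite sum of determinants with no fork.

The ratios of rows of $K$ generate the function field of a variety $X_0$. After shrinking, we have a smooth map $\rho:X\to X_0$ and a factorization
$$K=(w_0\otimes w_0)\,\rho^*K_0,$$
where $w_0$ is a fixed row with no zeros or poles. The rows $K_x,K_y$ are proportional exactly when $\rho(x)=\rho(y)$.

Call $(p,q)$ a *polar pair* if $1/K$ is regular and zero there. Call $K$ *involutive* if $\rho(p)=\rho(p')$ whenever $(p,q)$ and $(p',q)$ are polar pairs. In that case a general fibre of $\rho$ contains a hypersurface, so $X_0$ is a curve.

**Test curves.** Choose a polar pair $(p,q)$. If $K$ is not involutive, choose two polar pairs $(p,q),(p',q)$ with $\rho(p)\ne\rho(p')$. Choose also a general point $z$. A *test curve* $C$ is the normalization of an irreducible curve through these points. By blowing up and applying Bertini's theorem, every finite subset of $X$ lies on such a curve.

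The presence of $z$ ensures that $K$ and $W$ restrict to nonzero rational functions on $C\times C$. It also ensures that the poles through the chosen pairs are horizontal. In particular, $\rho$ is nonconstant on $C$.

We will freeze arguments of $F$ on $C$, while *the remaining arguments still range over $X$*. Consider the horizontal parts of four symmetric divisors on $C\times C$:

- $P$, the polar divisor of $K$;
- $E$, the common zero divisor of the vector-valued function $(x,y)\mapsto F(x,y,\cdot)$, which is nonzero by Lemma 3.4;
- $Z$, the reduced divisor $\{\rho(x)=\rho(y)\}$;
- $D$, the divisor of $W$.

A *general* point of $C$ is one outside a countable exceptional set, which we take to be closed under these four correspondences. Near a pair of general points, the union of their supports is either empty or the graph of a local isomorphism.

Write $E(x,y)$ for the multiplicity at such a pair and $E(x)=\sum_yE(x,y)\,y$, and similarly for $P,Z,D$. The support of $P(q)$ is a union of fibres of $\rho|_C$. It is a single fibre if $K$ is involutive, and contains at least two fibres otherwise.

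Let $e_x^j$ denote the functional that takes the $j$th Taylor coefficient along $C$ at $x$. All points of $C$ below are general.

**Lemma 5.5.** *The divisor $E$ is reduced and defines an equivalence relation. The divisor $P$ is reduced and shares no component with $Z$. Moreover,*
$$D=E+P-Z.\tag{8}$$

*Proof.* **Step 1: the divisor $E$.** By antisymmetry, $k=E(x,x)$ is odd. The lowest-order term of $F(x+\sigma,x+\tau,\cdot)$ is $(\sigma-\tau)^kH$ for a slice $H$. If $k\ge3$, then $G=F$ and $(a,b,c)=(e_x^1,e_x^{k-1},e_x^0)$ form a fork. So $k=1$.

If $E(x,y)\ge2$, then $(e_x^0,e_x^1,e_y^0)$ is a fork. If $E(x,y)=E(z,y)=1$ but $E(x,z)=0$, then $(e_x^0,e_z^0,e_y^0)$ is a fork. This proves the first assertion.

**Step 2: the diagonal is not a pole.** By (3), along a pole of $K$ of order $\mu$ the Pfaffian also has a pole of order $\mu$. Thus $D=E+\mu$ there.

Suppose that the diagonal is such a pole, and take $G=F(p,\cdot)$. By (4), the lowest-order term of $G(p+\sigma,p+\tau,\cdot)$ is
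$$\sigma\tau\left[(\sigma\tau)^\mu(\sigma-\tau)+(\sigma-\tau)^{\mu+1}(\sigma^\mu-\tau^\mu)\right]H.$$
Here $H$ is $K_p\wedge\operatorname{Pf}_{m-4}$ times nonzero factors coming from $W$. It is nonzero by Lemma 3.4, and is therefore a slice.

The polynomial has degree $2\mu+3$, and its coefficient of $\sigma^{2\mu+1}\tau^2$ is $-(\mu+1)$. Hence $(a,b,c)=(e_p^2,e_p^{2\mu+1},e_p^1)$ is a fork: both $acG$ and $bcG$ are Taylor coefficients of degree below $2\mu+3$. This is a contradiction.

Since $K$ has the same order along all components of $Z$, none of them is a pole.

**Step 3: formula (8).** Away from $P$ and $Z$, Lemma 3.4 shows that $\operatorname{Pf}_m(x,y,\cdot)\ne0$. Along $Z$ it vanishes, since two rows are proportional. Its derivative in $y$ is a Pfaffian bordered by $K_x$ and $\partial_yK_y$. These functions are independent because $\rho|_C$ is nonconstant. By Lemma 3.4 the zero is simple. This proves (8), and in particular $D(x,x)=0$.

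**Step 4: all poles are simple.** Suppose that $P(p,q)=\mu\ge2$, and put $i=E(p,q)$. Choose local coordinates at $p$ and $q$ that agree along the pole. Take $G=F(p,\cdot)$.

By (4), $G(q+\sigma,q+\tau,\cdot)$ vanishes to order $\mu+2i$. The lowest-order term of $G(p+\sigma,q+\tau,\cdot)$ is
$$\tau^i(\tau-\sigma)^i\left[(\tau-\sigma)^\mu-\tau^\mu\right]H,$$
where $H$ is a slice as in Step 2. This polynomial has degree $\mu+2i$, and its coefficient of $\sigma^{i+1}\tau^{i+\mu-1}$ is $\pm\binom{i+\mu}{i+1}$.

Both $2i+1$ and $2i+\mu-1$ are smaller than $\mu+2i$. So $(a,b,c)=(e_p^{i+1},e_q^{i+\mu-1},e_q^i)$ is a fork, a contradiction. ∎

**Lemma 5.6.** *If $K$ is not involutive, or if $E=Z$, then $W$ has rank two on $C\times C$.*

*Proof.* Suppose first that $K$ is not involutive. We claim that
$$D(p)=D(p')\quad\text{whenever }p,p'\in P(q).\tag{9}$$
It suffices to treat $\rho(p)\ne\rho(p')$, since otherwise we can compare both points with a third in another fibre.

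Let $G=F(q,\cdot)$ and $c_p=e_p^{E(p,q)}$. By (3), $c_pG$ is a slice proportional to
$$(W_pW_q)^{\otimes(m-2)}F_{m-2}(K).$$
Along $C$, it vanishes at $x$ to order exactly $D(p,x)+D(q,x)$. By (8), this order is at least $E(p',q)+1$ at $x=p'$. Hence $c_{p'}c_pG=0$.

Suppose that $D(p',x)<D(p,x)$ for some $x$, and put $j=D(p',x)+D(q,x)$. Then $(a,b,c)=(c_{p'},e_x^j,c_p)$ is a fork. Indeed, $bcG=0$, while $abG$ is the slice given by the arcs $(q,\,p'+\epsilon^{j+1},\,x+\epsilon)$. So no such $x$ exists, and exchanging $p,p'$ proves (9).

For $p,p'\in P(q)$ we now have $D(p,p')=D(p',p')=0$. By (8), this has two consequences. First, $Z\le E$. Second, points of $P(q)$ in different fibres of $\rho$ are not $E$-equivalent.

Furthermore, $E$ and $P$ share no component. Otherwise $D(p,q)=2$ for some $p\in P(q)$, and (9) would make every point of $P(q)$ equivalent to $q$. Thus $D$ is reduced and effective.

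Next we show that
$$D(y)=D(q)\quad\text{whenever }y\in D(p)\text{ and }q\in P(p).\tag{10}$$
If $y\in P(p)$, this is (9). Otherwise $y\in E(p)$. Choose $p'\in P(q)$ with $\rho(p')\ne\rho(p)$. Then $y\in D(p')$ but $y\notin E(p')$. So $y$ and $q$ both lie in $P(p')$, and (9) applies again.

If instead $K$ is involutive and $E=Z$, then $D=P$ and $D(p)$ is one fibre of $\rho$. So $D$ is reduced and effective, and (10) holds in this case too.

In both cases $W$ has finite rank $n$ on $C\times C$, and $n\ge2$ because $D\ne0$. The map $\psi:y\mapsto[W_y]$ sends the completion of $C$ onto a curve spanning $\mathbb P^{n-1}$. Evaluation at $p$ defines a hyperplane whose pullback is the reduced divisor $D(p)$.

By (10), the rows $W_y$ with $y\in D(p)$ have the same divisor, and so are proportional. Thus $D(p)$ lies in one general fibre of $\psi$. The image of $\psi$ therefore has degree one, and $n=2$. ∎

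**Lemma 5.7.** *If $K$ is not involutive and $m\ge6$, then $K$ is nearly Sundquist.*

*Proof.* Any six points lie on a test curve, so Lemma 5.6 shows that $W$ has rank two on $X$. After shrinking $X$ and removing a one-body factor, we may assume $W=U$. By (3), a horizontal pole of $B=UK$ would be a pole of $F$. So $B$ has finite rank.

Suppose that its residue rank is at least three. Shrink $X$ so that all functions involved in (6) are regular. The finitely many $b_i$ that occur there are linearly independent on a general fibre of $u$. Indeed, the generic fibre is geometrically reduced, so some determinant $\det[b_i(x_j)]$ is nonzero on it, and this persists under general specialization.

Hence $B$ has rank at least three on $u^{-1}(t)\times u^{-1}(-t)$ for general $t\ne0$. Choose $p_1,p_2,p_3\in u^{-1}(t)$ with independent rows there, and choose $q\in u^{-1}(-t)$ with $B(p_3,q)\ne0$.

The functions $K_{p_i}=B_{p_i}/(t+u)$ are independent, so $F(p_1,p_2,p_3,\cdot)\ne0$ by Lemma 3.4. On the other hand,
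$$F(p_3,q,\cdot)=B(p_3,q)\,(u^2-t^2)^{\otimes(m-2)}F_{m-2}(K)$$
is nonzero, and vanishes when its first argument is $p_1$ or $p_2$. So $G=F(p_3,\cdot)$ and the evaluations at $p_1,p_2,q$ form a fork.

This contradiction shows that the residue rank is at most two. Apply Lemma 5.1(i). ∎

The remaining case adapts the classical link between hyperelliptic curves and non-injectivity of the Abel–Prym map [2, Chapter 12].

**Lemma 5.8.** *If $K$ is involutive, then $K$ is nearly Sundquist.*

*Proof.* Pass to smooth projective models of $X_0$ and of a test curve $C$. By Lemma 5.5, the horizontal polar divisor of $K_0$ is a reduced symmetric correspondence of degree one, other than the diagonal. It is therefore the graph of an involution $\iota\ne\mathrm{id}$.

The equivalence relation $E$ is the fibre relation of a finite map $\pi:C\to C_1$. To construct $\pi$, normalize the image of $x\mapsto E(x)$ in a symmetric power of $C$. By (8),
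$$\operatorname{div}W_x=\pi^*\pi(x)+\rho^*\iota\rho(x)-\rho^*\rho(x)+(\text{a divisor independent of }x).$$
These divisors are principal, so on the Jacobian of $C$ we have
$$\pi^*\pi_*=\rho^*(1-\iota)\rho_*.\tag{11}$$

The same identity holds for pullbacks and traces of holomorphic one-forms. Traces are surjective, so comparing images gives
$$\pi^*H^0(C_1,\Omega^1)=\rho^*\{\omega\in H^0(X_0,\Omega^1):\iota^*\omega=-\omega\}.\tag{12}$$
In particular, the genus $\gamma$ of $C_1$ equals the dimension of $(1-\iota)\operatorname{Jac}(X_0)$.

The map $\alpha(y)=[y-\iota y]$ takes $X_0$ into a translate of this abelian variety. We claim that $\alpha$ is not generically injective.

- If $\gamma=0$, then $\alpha$ is constant.
- If $\gamma=1$, generic injectivity would force $X_0$ to have genus one. Then $\iota$ would act as $-1$ on its Jacobian, and $\alpha$ would have degree four, a contradiction.
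- If $\gamma\ge2$, the field $\mathbb C(C_1)$ is generated by the functions $\omega_1/\omega_2$ and $d(\omega_1/\omega_2)/\omega_3$, with the $\omega_i$ holomorphic. This follows from the canonical embedding, or from the forms $dx/y$ and $x\,dx/y$ in the hyperelliptic case. So (12) gives a factorization $\pi=\pi_0\rho$, and (11) becomes $\pi_0^*\pi_{0*}=1-\iota$. Squaring shows that $\deg\pi_0=2$. The same identity shows that $\alpha$ is constant on the fibres of $\pi_0$.

Thus there are $y\ne y'$ with $y\ne\iota y$ and $\alpha(y)=\alpha(y')$. The nonzero divisor $y-\iota y-y'+\iota y'$ is the divisor of a function $v$ of degree at most two. The product $v\cdot(v\circ\iota)$ is constant, and we rescale $v$ to make it one.

Then $u=(1-v)/(1+v)$ satisfies $u\circ\iota=-u$. So $UK_0$ has no horizontal pole. Its residue rank is at most $[\mathbb C(X_0):\mathbb C(u)]\le2$. By Lemma 5.1(i), $K_0$ is nearly Sundquist, and hence so is $K$. ∎

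### 5.5 Deriving the Bound

We prove by induction on even $m$ that
$$R(F_m(K))\ge(3/2)^{\lfloor m/6\rfloor}$$
whenever $K$ has infinite rank, $K$ is not nearly Sundquist, and $F_m(K)$ is a finite sum of determinants. For $m<6$ this is Lemma 5.3(ii).

For $m\ge6$, Lemmas 5.7 and 5.8 show that there is a fork. Apply Lemma 5.4 to its two slices. The resulting kernels differ from $K$ by finite rank, so they are not nearly Sundquist either. By induction, both slices have $R\ge(3/2)^{\lfloor m/6\rfloor-1}$. Inequality (7) completes the induction.

Together with Lemmas 5.2 and 5.3(i), this proves (c).

### 5.6 A Single Determinant

Suppose that $F_N$ is one determinant. Slices of a determinant are determinants, because decomposable tensors form a closed set. By (3), the slice of $F_m$ along a general arc through a polar pair is $F_{m-2}$ times a one-body factor. So $F_4$ and $F_2=WK$ are determinants.

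By (7), $F_4$ has no fork, and Section 5.4 applies with $m=4$. There are three cases.

**Case 1: $E=Z$ on every test curve.** By Lemma 5.6, $W$ has rank two on $X$. So $K=F_2/W$ is Sundquist.

**Case 2: some general pair $(x,y)$ lies in $E$ but not in $Z$.** Since $F_4$ is a determinant, $F_4(x,\cdot)=cF_4(y,\cdot)$ with $c\ne0$. Putting $\lambda=W_y/W_x$, we obtain
$$K_x\wedge K=c\,(\lambda K_y)\wedge\big((\lambda\otimes\lambda)K\big).$$
Hence $\lambda K_y\wedge K_x\wedge K=0$, and Lemma 3.4 gives $\lambda K_y=c'K_x$. The function $\lambda$ is nonconstant because $(x,y)\notin Z$. Substituting back yields
$$K_x\wedge\big((1-cc'\lambda\otimes\lambda)K\big)=0.$$
Fixing one variable shows that $(1-cc'\lambda\otimes\lambda)K=K_x\wedge h$ for some $h$. So $K$ is Sundquist.

**Case 3: some general pair $(x,y)$ lies in $Z$ but not in $E$.** Put $\lambda=W_x/W_y$. The rows $K_x,K_y$ are proportional, so for $j=2,4$ we have
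$$F_j(x,\cdot)=c\,\lambda^{\otimes(j-1)}F_j(y,\cdot).$$
Let $V$ be the $j$-dimensional orbital space of $F_j$, and let $V_x,V_y$ be its hyperplanes of functions vanishing at $x,y$. Then $V_x=\lambda V_y$. For $j=4$ these hyperplanes differ, since $(x,y)\notin E$. So $\lambda$ is nonconstant.

Requiring successively that $h,\lambda h,\dots,\lambda^{j-2}h\in V_y$ imposes at most $j-1$ linear conditions on $h\in V$. Therefore $V$ has a basis $h,\lambda h,\dots,\lambda^{j-1}h$. Both $F_2$ and $F_4$ are thus Vandermonde determinants in $\lambda$, up to one-body factors. Cancelling $W$ gives
$$\operatorname{Pf}_4K=\prod_iw(x_i)\prod_{i<j}K(x_i,x_j)$$
for some function $w$.

Fix general $x_3,x_4$, and put $v=wK_{x_3}K_{x_4}$. For a constant $c''$, the identity becomes
$$\big(K(x_3,x_4)-c''v\otimes v\big)K=K_{x_3}\wedge K_{x_4}\ne0.$$
The factor in parentheses is symmetric of rank at most two. Its rank is exactly two, because $K$ has infinite rank. So $K$ is Sundquist.

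By Lemma 5.2, this proves (a) and completes the proof of Theorem 3.2. ∎

## 6 Examples

Small changes to the kernel in (1) produce all four behaviours. Let $\Omega$ be the unit circle, $0<r<1$ and $Q=1-r^4x^2y^2$.

| Kernel | Determinants needed with the best pairwise Jastrow factor |
|---|---|
| $(x-y)/Q$ | $1$ |
| $(x-y)^3/Q$ | between $2$ and $1+N^2$ |
| $(x-y)/Q^2$ | finite, and at least $(3/2)^{\lfloor N/6\rfloor}$ |
| $(x-y)e^{xy}$ | infinite |

For the second row, set $f(x)=x^3+3r^{-4}/x$. Then
$$\frac{(x-y)^3}{Q}=\frac{f(x)-f(y)}{Q}-3r^{-4}\left(\frac1x-\frac1y\right).$$
This kernel vanishes to third order on the diagonal, whereas a Sundquist kernel vanishes to first order.

For the third row, Lemma 5.1(ii) would force $u\in\mathbb C(x)$. But $U$ has only simple horizontal zeros, so it cannot cancel a double pole.

For the fourth row, the general rows of a quotient kernel lie in a finitely generated field. The functions $x\mapsto e^{xy}$ are algebraically independent when the values of $y$ are independent over $\mathbb Q$, so this kernel is not a quotient kernel.

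The Moore–Read kernel $1/(z-w)$ falls under (c), because $U$ cannot vanish on the diagonal.

Finally, consider translation-invariant pairs. On the line, the localized kernel $\sin(a(x-y))/\cosh(b(x-y))$ is Sundquist for nonzero real $a,b$. Nothing similar exists in three dimensions.

**Corollary 6.1.** *Let $d\ge3$, and let $\kappa\in L^2(\mathbb R^d)$ be nonzero, odd and real-analytic. Then $K(x,y)=\kappa(x-y)$ satisfies $L_N(K)\ge(3/2)^{\lfloor N/6\rfloor}$ for every even $N\ge4$.*

*Proof.* Taking Fourier transforms shows that distinct translates of $\kappa$ are linearly independent. In particular, $K$ has infinite rank.

If $K$ were nearly Sundquist, we would have a finite expansion $UK=\sum_ia_i\otimes b_i$. Take a ball on which $u$ and the $a_i$ are analytic. By the constant rank theorem, the map $u$ from this ball to $\mathbb C=\mathbb R^2$ has an infinite level set $\{u=t\}$. The corresponding rows of $K$ all lie in the span of the $b_i/(t+u)$, which contradicts their independence. Apply Theorem 3.2(c). ∎

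## 7 Discussion

### 7.1 Proof Limitations

The argument detects exact zeros and poles on a complex variety. These may lie far from the physical domain, so it gives no lower bound on the $L^2$ approximation error.

The base $(3/2)^{1/6}$ is unlikely to be optimal. For a fixed quotient kernel, the construction in Section 5.1 uses a space of orbitals whose dimension is polynomial in $N$, and hence $N^{O(N)}$ determinants. We do not determine the growth between these two bounds.

### 7.2 Open Questions

**Stability.** Suppose a Pfaffian is well approximated by a Jastrow factor times few determinants. Under what normalization must its kernel be close to a low-rank perturbation of a Sundquist kernel?

**Several Jastrow Factors.** The determinants in (2) share one Jastrow factor. Giving each its own factor prevents the division on which our proof relies, and may admit further kernels.

**Spin.** Particles with spin live on a disconnected domain. The Cauchy-type determinant identities of [6] then give examples with singlet pairing, and it is natural to ask for the corresponding converse.
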